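\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lest}{\le_{\mathrm{st}}}

\begin{document}

\title{Multi-Product Make-to-Stock System:\\ When Is the Joining Equilibrium Unique?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies unobservable join-or-balk decisions in a base-stock system where any number of products, with Poisson demands, share one first-come-first-served facility. Waiting costs are continuous, strictly increasing, unbounded and of polynomial growth. For exponential production times with product-dependent rates, the equilibrium is unique for all demand rates, rewards and waiting costs if and only if the production rates take at most two values and every product is stocked, except possibly one product of the highest rate. For a common general production-time distribution, under a moment condition, the same holds if and only if at most one product is unstocked. Kanavetas and Kosarevskaia proved uniqueness for two products with one exponential rate and linear costs. With unequal rates, we show that uniqueness can fail even for linear costs.
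\end{abstract}

\section{Introduction}
A firm that stocks several products made on one line must predict how many customers each product will attract. When customers weigh the risk of waiting, this prediction is an equilibrium, and it is of limited use if there are several. Products that take different times to make cause a particular difficulty. A few long jobs and many short jobs delay customers in different ways, so two customers need not agree on which of two product mixes is more congested.

\textit{--~Make-to-stock queues.} Base-stock systems with a shared server and exogenous demand are treated by Buzacott and Shanthikumar \cite{BS} and Zipkin \cite{Zipkin}. We compute delays by matching each ordered unit with the customer who eventually receives it, a device we take from Axs\"ater \cite{Axsater}.

\textit{--~Strategic joining.} Join-or-balk models originate with Naor \cite{Naor} and, for unobservable queues, Edelson and Hildebrand \cite{EH}; see \cite{HH,Hassin} for surveys. Balachandran and Schaefer \cite{BaS} study several classes competing for a facility without inventory. Strategic joining in single-product make-to-stock queues is analyzed by \"Oz and Karaesmen \cite{Oz} and Li et al.\ \cite{Li}.

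\textit{--~Uniqueness of equilibria.} Our sufficiency proof verifies the $P$-function property of Mor\'e and Rheinboldt \cite{MR}, a standard route to uniqueness in complementarity problems. Exact conditions for uniqueness throughout a class of games have been obtained in other settings, for instance by Harks \cite{Harks} for atomic splittable congestion games.

The closest work is that of Kanavetas and Kosarevskaia \cite{KK}. They consider two products with the same exponential production rate, linear waiting costs, and potential demand below capacity. They prove that an equilibrium exists, that it is unique when at least one product is stocked, and that a segment of equilibria can occur otherwise. Sayin \cite{Sayin} studies prices and inventory targets in observable and unobservable systems with one or two products. We know of no earlier characterization of uniqueness for such systems with product-dependent production rates.

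Our main result, Theorem~\ref{thm:main}, allows any number of products, any potential demand, and the nonlinear waiting costs specified in Section~\ref{sec:model}. It identifies exactly the systems whose equilibrium is unique for all such demand data, in two settings.
\begin{itemize}
\item With a common production-time distribution, not necessarily exponential, the condition is that at most one product is unstocked.
\item With exponential production times of arbitrary rates, two further conditions are needed: there are at most two distinct rates, and an unstocked product has the highest rate.
\end{itemize}
The uniqueness result of \cite{KK} is a special case of either statement. In the first setting the total arrival rate orders congestion, as in an aggregative game. In the second it does not, and the main new step is a stochastic comparison of waiting times along the curves on which the workload has a constant tail decay rate.

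Section~\ref{sec:model} sets up the model and Section~\ref{sec:queue} compares waiting times. Section~\ref{sec:customer} characterizes the equilibria, and shows that processor sharing removes the restrictions on production times when costs are linear. Section~\ref{sec:producer} draws consequences for a producer and a planner. Section~\ref{sec:numerics} gives examples of multiplicity with linear costs. Proofs that are only sketched in the text are given in full in the appendices.

\section{Model Description}\label{sec:model}
\subsection{Production and Inventory}
There are $n$ products. Product $i$ has base-stock level $S_i\in\{0,1,\dots\}$ and is \emph{stocked} if $S_i\ge1$. Each type-$i$ customer who joins releases one type-$i$ job to a single first-come-first-served (FCFS) server. The customer takes a unit from stock if there is one, and is otherwise backlogged. Backlogged customers of one product are supplied in order of arrival. Production times are independent of each other and of arrivals. Those of product $i$ are distributed as $X_i>0$, with mean $m_i$ and finite second moment. The laws of the $X_i$ and the levels $S_i$ constitute the \emph{system}.

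\subsection{Customers}
Potential type-$i$ customers arrive in independent Poisson streams of rates $\Lambda_i\in(0,\infty)$ and see neither the stock nor the queue. Balking yields zero. Joining and waiting $w$ time units yields $v_i-C_i(w)$, where $v_i>0$ is the reward minus the price.

Each $C_i$ is continuous, strictly increasing and unbounded, with $C_i(0)=0$. We also assume $C_i(w)=O(w^r)$ as $w\to\infty$, for some $r\ge1$ such that $\E X_j^{r+1}<\infty$ for all $j$. Linear costs are therefore always allowed, and for exponential production times so is any polynomial growth. We call $(\Lambda_i,v_i,C_i)_{i\le n}$ the \emph{demand data}.

If type $i$ joins with probability $q_i$, its effective arrival rate is $\lambda_i=q_i\Lambda_i$. The load and the stability region are
\[
\rho=\rho(\lambda)=\sum_i\lambda_im_i,\qquad \D=\{\lambda\in[0,\infty)^n:\rho(\lambda)<1\}.
\]
We do not assume $\Lambda\in\D$.

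\section{Queueing Analysis and Waiting-Time Comparisons}\label{sec:queue}
\subsection{Stationary Workload}
We use two classical descriptions of the stationary M/G/1 workload $V=V(\lambda)$, $\lambda\in\D$; see \cite{Asmussen}. First, $V$ has the law of $\sup_{t\ge0}(J(t)-t)$, where $J(t)$ is the work arriving in $[0,t]$. Second, by the Pollaczek--Khinchine formula, $V$ is a sum of $N$ independent variables with density $\rho^{-1}\sum_j\lambda_j\Prob\{X_j>t\}$, where $N$ is independent of them and $\Prob\{N=k\}=(1-\rho)\rho^k$, $k\ge0$. In particular $\Prob\{V=0\}=1-\rho$,
\begin{equation}\label{eq:PK}
\E e^{-sV}=\frac{1-\rho}{1-\sum_j\lambda_j\int_0^\infty e^{-st}\Prob\{X_j>t\}\,dt},
\qquad
\E V=\frac{\sum_j\lambda_j\E X_j^2}{2(1-\rho)}.
\end{equation}
A type-$i$ job spends time $T_i(\lambda)=V(\lambda)+X_i$ at the facility, the two terms being independent.

\subsection{Waiting Times}
Start from full stock and number the joining type-$i$ customers. The unit ordered by customer $k$ goes to customer $k+S_i$. Under FCFS, the time needed to deliver that unit is independent of the arrivals after customer $k$. The stationary waiting time is therefore distributed as
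\begin{equation}\label{eq:W}
W_i(\lambda)=\bigl(T_i(\lambda)-\Gamma_{S_i}/\lambda_i\bigr)^+,
\end{equation}
where $\Gamma_S$ is a sum of $S$ independent unit exponentials, independent of $T_i$. We put $\Gamma_0/0=0$ and $\Gamma_S/0=\infty$ for $S\ge1$. Then \eqref{eq:W} also describes a lone type-$i$ customer when $\lambda_i=0$. The expected waiting cost is
\[
K_i(\lambda)=\E\,C_i(W_i(\lambda)).
\]
For a common exponential rate $\mu$, the variable $T_i$ is exponential with rate $\theta=\mu-\sum_j\lambda_j$, and we recover the formula of \cite{KK}:
\begin{equation}\label{eq:MM1}
\E W_i=\frac1\theta\Bigl(\frac{\lambda_i}{\lambda_i+\theta}\Bigr)^{S_i}.
\end{equation}

Write $Y\lest Y'$ for the usual stochastic order, and $Y\prec Y'$ if in addition the two laws differ. Equivalently, $Y\prec Y'$ if there is a coupling with $Y\le Y'$ and $\Prob\{Y<Y'\}>0$. Hence $W_i(\lambda)\prec W_i(\lambda')$ implies $K_i(\lambda)<K_i(\lambda')$, these costs being finite by the next lemma.

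\begin{lemma}[Monotonicity and Continuity]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item Let $T,T',Z,Z'$ be nonnegative, with $Z$ independent of $T$ and $Z'$ independent of $T'$. If $T\prec T'$, $Z'\lest Z$, and $\Prob\{Z'<\varepsilon\}>0$ for all $\varepsilon>0$, then $(T-Z)^+\prec(T'-Z')^+$.
\item If $\lambda\le\lambda'$ are distinct points of $\D$, then $T_i(\lambda)\prec T_i(\lambda')$ for all $i$.
\item Each $K_i$ is finite, continuous and coordinatewise nondecreasing on $\D$.
\end{enumerate}
\end{lemma}
The proof, by coupling, is in Appendix~\ref{app:basic}.

\subsection{Two Production Rates}
Lemma~\ref{lem:basic} does not compare vectors in which one arrival rate rises and another falls. Suppose that production times are exponential, with rate $\alpha$ for the \emph{fast} products and rate $\beta<\alpha$ for the \emph{slow} ones. Let $x\ge0$ and $y>0$ be the total arrival rates of the two groups, and let $T^f$ and $T^s$ be the sojourn times of their jobs. Define
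\[
Y=(T^s-\xi/y)^+,
\]
where $\xi$ is an independent unit exponential. This is the wait that slow customers would have if their products were merged into one with base-stock level one.

\begin{proposition}[Two-Rate Comparison]\label{prop:two}
The formulas
\begin{equation}\label{eq:xy}
x=\frac{(\alpha-\theta)(\alpha-\eta)}{\alpha-\beta},\qquad
y=\frac{(\beta-\theta)(\eta-\beta)}{\alpha-\beta}
\end{equation}
define a bijection from $\{(\theta,\eta):0<\theta<\beta<\eta\le\alpha\}$ onto the stable pairs with $x\ge0$, $y>0$. For two distinct points $(\theta,\eta)$ and $(\theta',\eta')$ with $\theta'\le\theta$:
\begin{enumerate}
\item if $\eta'\le\eta$, then $T^f(\theta,\eta)\prec T^f(\theta',\eta')$;
\item if $\eta'\ge\eta$, then $Y(\theta,\eta)\prec Y(\theta',\eta')$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
The tails of $T^f$ and $Y$ are combinations of $e^{-\theta t}$ and $e^{-\eta t}$. Lowering $\theta$ only adds traffic. At fixed $\theta$, the first tail decreases in $\eta$ and the second increases. Appendix~\ref{app:two} has the calculation.
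\end{proof}

The parameter $\theta$ is the decay rate of the workload tail, and $\eta$ measures the weight of slow jobs in the mix. Replacing fast jobs by slow ones at fixed $\theta$ shortens fast sojourn times. Slow customers nevertheless wait longer, because their stock is depleted more quickly. Part~2 shows that one unit of stock is always enough for this effect to prevail.

\section{Strategic Joining Behavior}\label{sec:customer}
\subsection{Equilibrium Conditions and Existence}
Outside $\D$ there is no steady state, and we assign joining customers an infinite cost. A \emph{Nash equilibrium} is thus a vector $\lambda\in\D$ with $\lambda\le\Lambda$ such that, for every $i$,
\begin{equation}\label{eq:NE}
\lambda_i>0\ \Longrightarrow\ K_i(\lambda)\le v_i,
\qquad
\lambda_i<\Lambda_i\ \Longrightarrow\ K_i(\lambda)\ge v_i.
\end{equation}
As observed in \cite{KK}, a stocked product has $\lambda_i>0$ in equilibrium, since otherwise $K_i(\lambda)=0<v_i$.

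\begin{proposition}[Existence]\label{prop:exist}
Every system has a Nash equilibrium for all demand data.
\end{proposition}
Appendix~\ref{app:exist} proves this by applying Brouwer's theorem under a cap on the load and showing that the cap does not bind.

\subsection{Structure of the Equilibrium Set}
Consider the following two classes of systems.
\begin{itemize}
\item[(H1)] All products have the same production-time law.
\item[(H2)] Production times are exponential with exactly two distinct rates, and every slow product is stocked.
\end{itemize}
A \emph{family} consists of all products with a given production-time law. Two rate vectors are \emph{equivalent} if they agree on every stocked product and give each family the same total rate.

\begin{lemma}[Comparison of Rate Vectors]\label{lem:P}
Assume (H1) or (H2). Let $\lambda,\lambda'\in\D$ be positive on all stocked products and not equivalent. Then, for some $i$,
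\begin{equation}\label{eq:P}
(\lambda_i'-\lambda_i)\bigl(K_i(\lambda')-K_i(\lambda)\bigr)>0.
\end{equation}
\end{lemma}
\begin{proof}[Proof sketch]
The main case is (H2) with different family totals. Label the vectors so that $\theta'\le\theta$. If $\eta'<\eta$, take any fast product whose rate rises. Otherwise take a slow product whose share of the slow traffic does not fall, and express its wait through $Y$. See Appendix~\ref{app:P}.
\end{proof}

\begin{proposition}[Equilibrium Set]\label{prop:set}
Assume (H1) or (H2). Let $\lambda^*$ be an equilibrium and let $I=\{i:S_i=0,\ K_i(\lambda^*)=v_i\}$. The equilibria are exactly the vectors $0\le\lambda\le\Lambda$ with
\[
\lambda_i=\lambda_i^*\quad(i\notin I),\qquad \sum_{i\in I}\lambda_i=\sum_{i\in I}\lambda_i^*.
\]
In particular, the equilibrium is unique if at most one product is unstocked.
\end{proposition}
\begin{proof}
If $\lambda,\lambda'$ are equilibria and $\lambda_i<\lambda_i'$, then \eqref{eq:NE} gives $K_i(\lambda')\le v_i\le K_i(\lambda)$. So \eqref{eq:P} fails for every $i$, and all equilibria are equivalent. By \eqref{eq:PK} and \eqref{eq:W}, equivalent vectors have the same costs $K_1,\dots,K_n$. An unstocked product outside $I$ therefore has the same rate, $0$ or $\Lambda_i$, in all equilibria. The total rate is also the same, which gives the stated equations. Conversely, all unstocked products lie in one family. Any vector satisfying the equations is thus equivalent to $\lambda^*$, and it inherits \eqref{eq:NE}.
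\end{proof}
The segment of equilibria found in \cite{KK} is the case $n=2$, $I=\{1,2\}$.

\subsection{Characterization of Uniqueness}
Call a system \emph{determinate} if it has exactly one equilibrium for every choice of demand data.

\begin{theorem}[Main Result]\label{thm:main}
Consider an FCFS system with any number of products.
\begin{enumerate}
\item If all products have the same production-time law, the system is determinate if and only if at most one product is unstocked.
\item If production times are exponential with rates $\mu_1,\dots,\mu_n$, the system is determinate if and only if
\begin{enumerate}
\item the rates take at most two distinct values,
\item at most one product is unstocked, and
\item every product with $\mu_i<\max_j\mu_j$ is stocked.
\end{enumerate}
\end{enumerate}
Whenever these conditions fail, multiple equilibria occur for some data with $\rho(\Lambda)<1$ and costs $C_i(w)=w^{r_i}$, where the $r_i$ are positive integers. If (a) or (c) fails, they occur for a nonempty open set of vectors $v$.
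\end{theorem}

\begin{proof}[Proof sketch]
Sufficiency is contained in Proposition~\ref{prop:set}. Two unstocked products of one family can exchange customers without changing any cost, which gives a continuum of equilibria. If (a) or (c) fails, we construct two rate vectors such that each of two products has the lower cost at the vector where its own rate is higher. High moments of the wait are governed by the tail decay rate. With three rates, a small stream of the slowest jobs reverses the order of the two decay rates while hardly changing any fixed moment. Appendix~\ref{app:main} gives the full proof.
\end{proof}

Thus positive inventory, which guarantees uniqueness in \cite{KK}, continues to do so with two rates, however far apart they are. With three distinct rates, however close, no choice of stock levels guarantees it for all waiting costs.

\subsection{Linear Waiting Costs}
The sufficient conditions of Theorem~\ref{thm:main} apply in particular to linear costs $C_i(w)=c_iw$. We do not claim that they are necessary within this smaller class. However, none of them can be dropped. The continuum of equilibria shows this for (b), Section~\ref{sec:numerics} shows it for (a), and the next result shows it for (c).

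\begin{proposition}[Multiplicity for Any Two Unequal Rates]\label{prop:linear}
Let production times be exponential, with $\mu_1>\mu_2$ and $S_2=0$. There is $\bar S=\bar S(\mu_1,\mu_2)$ such that, for every $S_1\ge\bar S$, multiple equilibria occur with linear costs, some $\Lambda\in\D$, and a nonempty open set of vectors $v$.
\end{proposition}
The proof is in Appendix~\ref{app:linear}. With linear costs, a change of discipline removes this multiplicity.

\begin{proposition}[Processor Sharing]\label{prop:PS}
Suppose that the server divides its capacity equally among the jobs present, that costs are linear, and that at most one product is unstocked. Then there is exactly one equilibrium, for arbitrary product-dependent production-time laws.
\end{proposition}
\begin{proof}
Put $\rho_i=\lambda_im_i$. Under processor sharing the job counts $(N_1,\dots,N_n)$ have stationary probabilities $(1-\rho)(\sum_ik_i)!\prod_i\rho_i^{k_i}/k_i!$, and a type-$i$ job has mean sojourn time $m_i/(1-\rho)$ \cite[Section~3.3]{Kelly}. So $N_i$ is geometric with ratio $\rho_i/(\rho_i+1-\rho)$. Little's law, applied to the backlog $(N_i-S_i)^+$, gives
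\[
\E W_i=\frac{m_i}{1-\rho}\Bigl(\frac{\rho_i}{\rho_i+1-\rho}\Bigr)^{S_i}.
\]
With $0^0=1$, this also holds for a lone customer when $\lambda_i=0$. By \eqref{eq:MM1}, the game in the variables $\rho_i$ is the FCFS game with unit exponential production times, potential rates $\Lambda_im_i$ and cost rates $c_im_i$. Theorem~\ref{thm:main}(1) applies.
\end{proof}

\section{Consequences for the Producer and the Planner}\label{sec:producer}
Under the conditions of Theorem~\ref{thm:main}, a producer who sets stock levels needs no rule for selecting an equilibrium. Two further properties follow. The second strengthens the toll scheme of \cite{KK}, which is shown there to support the planner's target as an equilibrium.

\begin{proposition}\label{prop:control}
Suppose that the system satisfies the conditions of either part of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Raising $S_i$ never lowers the equilibrium rate of product $i$.
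\item Let $\lambda^\circ\in\D$ satisfy $0<\lambda_i^\circ\le\Lambda_i$ for all $i$. Under the tolls $\tau_i=v_i-K_i(\lambda^\circ)$, the only equilibrium is $\lambda^\circ$.
\end{enumerate}
\end{proposition}
\begin{proof}
For part~1, let $\lambda$ and $\lambda'$ be equilibria before and after the increase, and let $K$ denote the costs before it. Suppose $\lambda_i'<\lambda_i$. With at most one unstocked product, distinct vectors are not equivalent, so \eqref{eq:P} holds for some index $j$. The cost functions of the other products are unchanged, so \eqref{eq:NE} excludes $j\ne i$. The new cost function of product $i$ is at most $K_i$, so $K_i(\lambda')\ge v_i\ge K_i(\lambda)$. This excludes $j=i$, a contradiction.

For part~2, the net rewards after tolls are $K_i(\lambda^\circ)>0$. Hence $\lambda^\circ$ satisfies \eqref{eq:NE}, and the system is determinate.
\end{proof}

\section{Numerical Examples: Multiplicity with Linear Costs}\label{sec:numerics}
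Both examples have exponential production times and $C_i(w)=w$. Each gives vectors $\lambda,\lambda'$ with $\lambda_1>\lambda_1'$ and $\lambda_2<\lambda_2'$, and takes $\Lambda$ to be their coordinatewise maximum, which is stable. Table~\ref{tab:ex} verifies the inequalities required by Lemma~\ref{lem:cross}. Each example therefore has one equilibrium with $q_1=1>q_2$ and another with $q_2=1>q_1$.

\textit{Example 1: an unstocked slow product.} Take $\mu=(10,1)$, $S=(10,0)$, $\lambda=(8,0)$ and $\lambda'=(7.28,0.02)$. Here $K_2=\E V+1$ and $K_1(\lambda)=0.8^{10}/2$. At $\lambda'$ we have $(\theta,\eta)=(0.9,2.8)$, and \eqref{eq:W} and \eqref{eq:fast} give
\[
K_1(\lambda')=\frac{14}{95}\cdot\frac1{0.9}\Bigl(\frac{7.28}{8.18}\Bigr)^{10}
+\frac{81}{95}\cdot\frac1{2.8}\Bigl(\frac{7.28}{10.08}\Bigr)^{10}.
\]

\textit{Example 2: three stocked products.} Take $\mu=(100,1,10^{-4})$, $S=(1,1,1)$,
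\[
\lambda=(70,\,0.05,\,6\cdot10^{-9}),\qquad \lambda'=(50,\,0.2,\,6\cdot10^{-9}),
\]
and $v_3=2\cdot10^4>\E T_3(\Lambda)\ge K_3(\Lambda)$. For $S_i=1$, equation \eqref{eq:W} gives $\E W_i=\E T_i-(1-\E e^{-\lambda_iT_i})/\lambda_i$, which is evaluated from \eqref{eq:PK}.

\begin{table}[ht]
\centering
\caption{Expected Waiting Costs (Rounded) and Net Rewards}\label{tab:ex}
\begin{tabular}{|l|ccc|ccc|}
\hline
 & $K_1(\lambda)$ & $v_1$ & $K_1(\lambda')$ & $K_2(\lambda')$ & $v_2$ & $K_2(\lambda)$\\
\hline
Example 1 & 0.0537 & 0.06 & 0.0628 & 1.368 & 1.38 & 1.400\\
Example 2 & 2.628 & 2.65 & 2.680 & 2.422 & 2.44 & 2.466\\
\hline
\end{tabular}
\end{table}

The inequalities are strict. Unlike the continuum in \cite{KK}, this multiplicity survives small changes in the rewards.

\section{Conclusion}
We characterized the FCFS base-stock systems whose joining equilibrium is unique for all demand data, both for a common production-time law and for arbitrary exponential rates. In the exponential case, stock levels matter only through which products are stocked, and two is the largest number of distinct rates for which uniqueness can be guaranteed. We leave open the exact condition when only linear costs are allowed, and the corresponding question for product-dependent nonexponential laws under FCFS.

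\begin{appendices}
\section{Waiting-Time Proofs}
\subsection{Monotonicity and Continuity}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\textit{Part 1.} Couple $T\le T'$ and, independently, $Z'\le Z$. Then $(T-Z)^+\le(T'-Z')^+$, strictly on the event $\{T<T',\,Z'<T'\}$. This event has positive probability, because $T<T'$ forces $T'>0$ and $Z'$ is independent of $(T,T')$.

\textit{Part 2.} Obtain the input at $\lambda'$ by adding independent Poisson streams to the input at $\lambda$. The supremum representation gives $V(\lambda)\lest V(\lambda')$. The atoms at zero differ, so $V(\lambda)\prec V(\lambda')$. Now add the same independent $X_i$ to both.

\textit{Part 3.} Monotonicity follows from part~2 and \eqref{eq:W}. The summands in the Pollaczek--Khinchine formula have finite $r$th moment because $\E X_j^{r+1}<\infty$. Minkowski's inequality, conditionally on $N$, gives $\E V^r<\infty$. Hence $K_i\le\E C_i(T_i)<\infty$.

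By \eqref{eq:PK} and \eqref{eq:W}, the law of $W_i$ is weakly continuous in $\lambda$, including at $\lambda_i=0$. Every point of $\D$ has a relative neighborhood lying below some $\bar\lambda\in\D$. There $C_i(W_i(\lambda))\lest C_i(T_i(\bar\lambda))$, which gives uniform integrability and thus continuity of $K_i$.
\end{proof}

\subsection{Two-Rate Comparison}\label{app:two}
\begin{proof}[Proof of Proposition~\ref{prop:two}]
\textit{Step 1: Coordinates.} Let
\[
Q(s)=(\alpha+s)(\beta+s)-x(\beta+s)-y(\alpha+s).
\]
For a stable pair with $y>0$,
\[
Q(0)=\alpha\beta(1-\rho)>0,\qquad Q(-\beta)=-y(\alpha-\beta)<0,\qquad Q(-\alpha)=x(\alpha-\beta)\ge0.
\]
So $Q(s)=(s+\theta)(s+\eta)$ with $0<\theta<\beta<\eta\le\alpha$, and evaluation at $-\alpha$ and $-\beta$ gives \eqref{eq:xy}. Conversely, define $x,y$ by \eqref{eq:xy}. The monic quadratics $Q(s)$ and $(s+\theta)(s+\eta)$ agree at $-\alpha$ and $-\beta$, so they coincide, and $Q(0)>0$ gives stability. Formula \eqref{eq:PK} now yields
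\begin{equation}\label{eq:LT}
\E e^{-sT^f}=\frac{\theta\eta(\beta+s)}{\beta(\theta+s)(\eta+s)},\qquad
\E e^{-sT^s}=\frac{\theta\eta(\alpha+s)}{\alpha(\theta+s)(\eta+s)}.
\end{equation}

\textit{Step 2: Dependence on $\theta$.} Lowering $\theta$ at fixed $\eta$ raises $y$ strictly and $x$ weakly. By Lemma~\ref{lem:basic}, both $T^f$ and $Y$ increase in the order $\prec$. This order is transitive, so it remains to vary $\eta$ at fixed $\theta$.

\textit{Step 3: Fast Jobs.} Partial fractions in \eqref{eq:LT} give
\begin{equation}\label{eq:fast}
e^{\theta t}\,\Prob\{T^f>t\}=1-\frac\theta\beta\cdot\frac{\eta-\beta}{\eta-\theta}\bigl(1-e^{-(\eta-\theta)t}\bigr).
\end{equation}
For $t>0$ the last two factors are positive and strictly increasing in $\eta$, since $\theta<\beta<\eta$. This proves part~1.

\textit{Step 4: Slow Customers.} In the same way,
\[
\Prob\{T^s>t\}=Ae^{-\theta t}-(A-1)e^{-\eta t},\qquad
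A=\frac{\eta(\alpha-\theta)}{\alpha(\eta-\theta)}\ge1.
\]
Averaging over $\xi$ gives, for $t\ge0$,
\[
\Prob\{Y>t\}=\frac{Ay}{y+\theta}\,e^{-\theta t}-\frac{(A-1)y}{y+\eta}\,e^{-\eta t}.
\]
Put $a=Ay/(y+\theta)$ and $b=\Prob\{Y>0\}$. Then $b\le a$ and
\begin{equation}\label{eq:slow}
e^{\theta t}\,\Prob\{Y>t\}=a\bigl(1-e^{-(\eta-\theta)t}\bigr)+b\,e^{-(\eta-\theta)t}.
\end{equation}
By \eqref{eq:xy}, $\partial_\eta\log y=1/(\eta-\beta)$. Therefore
\[
\partial_\eta\log a=\frac{\theta}{(\eta-\beta)(y+\theta)}-\frac{\theta}{(\eta-\theta)\eta}>0,
\]
because $\eta-\beta<\eta-\theta$ and $y+\theta\le\beta<\eta$. Next, by \eqref{eq:LT},
\[
1-b=\E e^{-yT^s}=\frac\theta\alpha\cdot\frac{\alpha+y}{\theta+y}\cdot\frac1{1+y/\eta}.
\]
Both $y$ and $y/\eta$ have positive derivatives in $\eta$, and $\alpha>\theta$. Hence $\partial_\eta b>0$. The derivative of \eqref{eq:slow} in $\eta$ is thus
\[
(\partial_\eta a)\bigl(1-e^{-(\eta-\theta)t}\bigr)+\bigl(\partial_\eta b+t(a-b)\bigr)e^{-(\eta-\theta)t}>0,
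\]
which proves part~2.
\end{proof}

\section{Equilibrium Proofs}
\subsection{Existence}\label{app:exist}
\begin{proof}[Proof of Proposition~\ref{prop:exist}]
\textit{Step 1: Costs Near Full Load.} Let $\kappa=\max_jm_j^{-1}\int_0^\infty e^{-t}\Prob\{X_j>t\}\,dt<1$. By \eqref{eq:PK}, $\E e^{-V}\le(1-\rho)/(1-\kappa)$. So $V\to\infty$ in probability as $\rho\uparrow1$, uniformly in $\lambda$. If $\rho\ge1/2$, some $i$ has $\lambda_im_i\ge1/(2n)$, and then $W_i\ge(V-2nm_i\Gamma_{S_i})^+$. The cost functions are unbounded, so we can fix $\varepsilon\in(0,1/2)$ such that every $\lambda\in\D$ with $\rho(\lambda)=1-\varepsilon$ has a coordinate with $\lambda_i>0$ and $K_i(\lambda)>v_i$.

\textit{Step 2: A Fixed Point.} Let $B=\{0\le\lambda\le\Lambda:\rho(\lambda)\le1-\varepsilon\}$. Map $\lambda\in B$ to the Euclidean projection of $\lambda+v-K(\lambda)$ onto $B$. This is a continuous map of a compact convex set into itself, so it has a fixed point $\lambda$. That point satisfies
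\[
\sum_i\bigl(v_i-K_i(\lambda)\bigr)(z_i-\lambda_i)\le0\qquad\text{for all }z\in B.
\]
If $\rho(\lambda)=1-\varepsilon$, lowering the coordinate found in Step~1 violates this inequality. So the cap is slack, and varying one coordinate at a time gives \eqref{eq:NE}.
\end{proof}

\subsection{Comparison of Rate Vectors}\label{app:P}
\begin{proof}[Proof of Lemma~\ref{lem:P}]
Inequality \eqref{eq:P} is symmetric in the two vectors. It suffices to find, after exchanging them if necessary, an index with $\lambda_i<\lambda_i'$ and $W_i(\lambda)\prec W_i(\lambda')$.

\textit{Case 1: Equal Family Totals.} The workloads have the same law, and the vectors differ at a stocked product, say $0<\lambda_i<\lambda_i'$. Use the same $T_i$ and $\Gamma_{S_i}$ for both in \eqref{eq:W}. Then $W_i(\lambda)\le W_i(\lambda')$, strictly on the event $\{0<\Gamma_{S_i}<\lambda_i'T_i\}$, which has positive probability.

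\textit{Case 2: (H1) with Different Totals.} Say $\sum_j\lambda_j<\sum_j\lambda_j'$, and choose $i$ with $\lambda_i<\lambda_i'$. The workload law depends only on the total rate, so Lemma~\ref{lem:basic}(2) gives $T_i(\lambda)\prec T_i(\lambda')$. Apply Lemma~\ref{lem:basic}(1) to \eqref{eq:W}.

\textit{Case 3: (H2) with Different Family Totals.} Slow products are stocked, so $y,y'>0$ and Proposition~\ref{prop:two} applies. We have $(\theta,\eta)\ne(\theta',\eta')$ and may assume $\theta'\le\theta$.

If $\eta'<\eta$, then $x'>x$ by \eqref{eq:xy}, so some fast product has $\lambda_i<\lambda_i'$. Proposition~\ref{prop:two}(1) and Lemma~\ref{lem:basic}(1) give $W_i(\lambda)\prec W_i(\lambda')$.

If $\eta'\ge\eta$, then $y'>y$ by \eqref{eq:xy}, and $Y\prec Y'$ by Proposition~\ref{prop:two}(2). The shares of the slow products in the slow traffic sum to one at both vectors. Some slow product therefore has
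\[
0<\sigma:=\lambda_i/y\ \le\ \sigma':=\lambda_i'/y'\le1,
\]
and hence $\lambda_i<\lambda_i'$. Let $\xi,\tilde\xi$ be unit exponentials and let $U$ be uniform on $(0,1)$. Take these, $\Gamma_{S_i-1}$ and the sojourn times to be independent, and define
\[
Z_\sigma=\bigl(\mathbf 1_{\{U>\sigma\}}\tilde\xi+\Gamma_{S_i-1}\bigr)/\sigma.
\]
The transform identity
\[
\frac1{1+s}\Bigl(\sigma+(1-\sigma)\frac\sigma{\sigma+s}\Bigr)=\frac\sigma{\sigma+s}
\]
shows that $\xi+Z_\sigma$ has the law of $\Gamma_{S_i}/\sigma$. By \eqref{eq:W},
\[
W_i(\lambda)\overset d=(Y-Z_\sigma/y)^+,\qquad W_i(\lambda')\overset d=(Y'-Z_{\sigma'}/y')^+.
\]
Here $Z_{\sigma'}/y'\le Z_\sigma/y$, and $\Prob\{Z_{\sigma'}<\varepsilon\}>0$ for every $\varepsilon>0$. Lemma~\ref{lem:basic}(1) completes the proof.
\end{proof}

\subsection{Two Tools for Constructing Multiple Equilibria}
\begin{lemma}[Crossing Costs]\label{lem:cross}
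Let $\lambda,\lambda'$ satisfy $\lambda_1>\lambda_1'$, $\lambda_2<\lambda_2'$, and $\lambda_j=\lambda_j'>0$ for $j\ge3$. Suppose that their coordinatewise maximum $\Lambda$ lies in $\D$ and that
\[
K_1(\lambda)<v_1<K_1(\lambda'),\qquad K_2(\lambda')<v_2<K_2(\lambda),\qquad v_j>K_j(\Lambda)\quad(j\ge3).
\]
With potential rates $\Lambda$, there is an equilibrium with $q_1=1>q_2$ and another with $q_2=1>q_1$.
\end{lemma}
\begin{proof}
Replace the second coordinate of $\lambda$ by $z\in[0,\lambda_2]$. If $K_2\ge v_2$ at $z=0$, take $z=0$. Otherwise, continuity gives a $z$ with $K_2=v_2$. In both cases product~2 satisfies \eqref{eq:NE} and $z<\Lambda_2$. Every other product $j$ has rate $\Lambda_j$ and, by monotonicity, cost below $v_j$. This is the first equilibrium. The second is obtained in the same way by lowering the first coordinate of $\lambda'$.
\end{proof}

For exponential production times and $\lambda\in\D\setminus\{0\}$, define
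\[
F_\lambda(s)=\sum_{j:\lambda_j>0}\frac{\lambda_j}{\mu_j-s},\qquad 0\le s<\min\{\mu_j:\lambda_j>0\}.
\]
This function increases strictly from $\rho$ to infinity. Let $\theta(\lambda)$ be the root of $F_\lambda=1$. In the setting of Proposition~\ref{prop:two}, the factorization of $Q$ gives
\begin{equation}\label{eq:F}
1-F_\lambda(s)=\frac{(\theta-s)(\eta-s)}{(\alpha-s)(\beta-s)},
\end{equation}
so that $\theta(\lambda)=\theta$.

\begin{lemma}[Decay Rates and Moments]\label{lem:moment}
Let production times be exponential. If $\lambda_i,\lambda_i'>0$ and $\theta(\lambda)>\theta(\lambda')$, then $\E W_i(\lambda)^r<\E W_i(\lambda')^r$ for some integer $r\ge1$.
\end{lemma}
\begin{proof}
The Pollaczek--Khinchine formula gives $\E e^{sV}=(1-\rho)\sum_{k\ge0}F_\lambda(s)^k$ on the domain of $F_\lambda$. So $\E e^{sV}$ is finite exactly when $s<\theta(\lambda)$. The same is true of $T_i$, because $\theta(\lambda)<\mu_i$. It is also true of $W_i$, because for $s\ge0$,
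\[
\E e^{sT_i}\;\E e^{-s\Gamma_{S_i}/\lambda_i}\le\E e^{sW_i}\le\E e^{sT_i}.
\]
At $s=\theta(\lambda')$, the series $\sum_rs^r\E W_i^r/r!$ therefore converges for $\lambda$ and diverges for $\lambda'$. Some term of the second series exceeds the corresponding term of the first.
\end{proof}

\subsection{Characterization of Uniqueness}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: Sufficiency.} The stated conditions imply (H1) or (H2), with at most one unstocked product. Apply Propositions~\ref{prop:exist} and~\ref{prop:set}. In the remaining steps, every cost that is not specified is $C_j(w)=w$.

\textit{Step 2: Two Unstocked Products in One Family.} Call them 1 and 2, and take a positive $\Lambda\in\D$. Put $\lambda_i=\Lambda_i/2$ for $i=1,2$ and $\lambda_j=\Lambda_j$ for $j\ge3$. Choose $v_i=K_i(\lambda)$ for $i=1,2$ and $v_j>K_j(\lambda)$ for $j\ge3$. Moving a small rate from product~1 to product~2 changes no cost, so there is a continuum of equilibria. This proves necessity in part~1. It also covers part~2 when (b) fails and (c) holds.

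\textit{Step 3: A Common Construction.} Label the products as follows, so that $\alpha:=\mu_1>\beta:=\mu_2$.
\begin{itemize}
\item If (a) fails, arrange that $\mu_1>\mu_2>\gamma:=\min_j\mu_j$.
\item If (a) holds and (c) fails, arrange that $\mu_1>\mu_2$ and $S_2=0$, and put $\gamma=0$.
\end{itemize}
Fix $\theta\in(\gamma,\beta)$ and $\eta\in(\beta,\alpha)$. Take $\eta'\in(\eta,\alpha)$, and for the moment let $\theta'=\theta$. If $\eta'$ is close enough to $\eta$, the pairs $(x,y)$ and $(x',y')$ given by \eqref{eq:xy} satisfy
\begin{gather}
x>x'>0,\qquad 0<y<y',\qquad x/\alpha+y'/\beta<1,\label{eq:c1}\\
\frac1{\theta'}+\frac1{\eta'}<\frac1\theta+\frac1\eta,\qquad
(\theta'-\gamma)(\eta'-\gamma)>(\theta-\gamma)(\eta-\gamma).\label{eq:c2}
\end{gather}
Now lower $\theta'$ slightly, keeping these strict inequalities. For small $\varepsilon\ge0$, put
\[
\lambda_\varepsilon=(x,y,\varepsilon,\dots,\varepsilon),\qquad
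\lambda'_\varepsilon=(x',y',\varepsilon,\dots,\varepsilon).
\]
Since $\theta(\lambda_0)=\theta>\theta'=\theta(\lambda_0')$, Lemma~\ref{lem:moment} provides $C_1(w)=w^{r_1}$ with $K_1(\lambda_0)<K_1(\lambda_0')$. By continuity and \eqref{eq:c1}, for all small $\varepsilon$ we have $K_1(\lambda_\varepsilon)<K_1(\lambda_\varepsilon')$, and the coordinatewise maximum of the two vectors is stable. It remains to find such an $\varepsilon>0$ and a power cost $C_2$ with
\begin{equation}\label{eq:goal}
K_2(\lambda_\varepsilon')<K_2(\lambda_\varepsilon).
\end{equation}
Lemma~\ref{lem:cross} then gives two equilibria for a nonempty open set of vectors $v$.

\textit{Step 4: Condition (a) Holds and (c) Fails.} Take $C_2(w)=w$. Since $S_2=0$, formula \eqref{eq:LT} gives $K_2(\lambda_0)=1/\theta+1/\eta-1/\alpha$, and likewise at $\lambda_0'$. The first inequality in \eqref{eq:c2} and continuity give \eqref{eq:goal} for small $\varepsilon$.

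\textit{Step 5: Condition (a) Fails.} By \eqref{eq:F} and the second inequality in \eqref{eq:c2}, we have $F_{\lambda_0'}(\gamma)<F_{\lambda_0}(\gamma)<1$. Choose $\delta\in(0,\gamma)$ such that
\[
F_{\lambda_0'}<F_{\lambda_0}<1\quad\text{on }[\gamma-\delta,\gamma].
\]
Fix $\varepsilon>0$ small enough for Step~3 and such that $F_{\lambda_\varepsilon}(\gamma-\delta)<1$. A product of production rate $\gamma$ now has a positive arrival rate, so $s:=\theta(\lambda_\varepsilon)$ lies in $(\gamma-\delta,\gamma)$. The terms containing $\varepsilon$ cancel in the difference
\[
F_{\lambda_\varepsilon'}(s)-F_{\lambda_\varepsilon}(s)=F_{\lambda_0'}(s)-F_{\lambda_0}(s)<0.
\]
Thus $F_{\lambda_\varepsilon'}(s)<1$, that is, $\theta(\lambda_\varepsilon')>\theta(\lambda_\varepsilon)$. Lemma~\ref{lem:moment} provides $C_2(w)=w^{r_2}$ satisfying \eqref{eq:goal}.
\end{proof}

\subsection{Linear Costs with Unequal Rates}\label{app:linear}
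\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Put $\alpha=\mu_1$, $\beta=\mu_2$ and $C_i(w)=w$, and first give all other products rate zero. Choose $0<x<\alpha-\beta$, so that $x/(x+\beta)>x/\alpha$. Then choose $x'\in(0,x)$ with $x'/(x'+\beta)>x/\alpha$. Finally, choose $y'>0$ so small that $(x,y')$ is stable and $\E V(x',y')<\E V(x,0)$. Since $S_2=0$, it follows that $K_2(x',y')<K_2(x,0)$.

At $(x',y')$, formula \eqref{eq:fast} gives $\Prob\{T^f>t\}\ge d\,e^{-\beta t}$ with $d=1-\theta'/\beta>0$. By \eqref{eq:W} and \eqref{eq:MM1},
\[
K_1(x',y')\ge\frac d\beta\Bigl(\frac{x'}{x'+\beta}\Bigr)^{S_1},\qquad
K_1(x,0)=\frac1{\alpha-x}\Bigl(\frac x\alpha\Bigr)^{S_1}.
\]
Hence $K_1(x,0)<K_1(x',y')$ for all $S_1$ beyond a threshold that depends only on $\alpha$ and $\beta$. For each such $S_1$, stability and both strict cost inequalities persist when the other products receive a sufficiently small positive rate. Lemma~\ref{lem:cross} applies.
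\end{proof}
\end{appendices}

\end{document}
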